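# A Short Proof of the Price of Anarchy Bound for Transportation Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonatomic routing of regular and smart vehicles with fixed demands. Both types experience the same delay on a road. This delay is an affine function, with nonnegative coefficients, of the two flows on that road, and the two slopes differ by a factor of at most $k$. Lazar, Coogan and Pedarsani proved that the price of anarchy is at most $4/(4-k)$ for $k<4$, and that an equilibrium costs no more than an optimal routing of $1+k/4$ times the demand. We derive both statements from one line of algebra, with no optimization and no case analysis. Adding a weight to that line gives the exact worst cases, provided that different roads may favor different types. The price of anarchy is $4/(4-k)$ for $k\le2$ and $k$ for $k\ge2$, and the bicriteria is $1+k/4$ for $k\le4$ and $\sqrt k$ for $k\ge4$.

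## I. INTRODUCTION

A vehicle that can follow its predecessor closely uses less of a road than one that cannot. When smart and regular vehicles share a network, delay therefore depends on the composition of traffic as well as its volume. The resulting cost operator is generally not monotone, and the classical $4/3$ bound on the price of anarchy for affine costs [4] fails.

Lazar, Coogan and Pedarsani [1] showed that the inefficiency of selfish routing is controlled by the *degree of asymmetry* $k$, the largest factor by which one type of vehicle adds more delay to a road than the other. Their main theorem [1, Theorem 2] concerns affine delays that are shared by both types and depend only on the traffic on the road itself. It bounds the price of anarchy by $4/(4-k)$ when $k<4$, and the bicriteria by $1+k/4$ for every $k$.

We give a short proof of this theorem in full. Let $f$ be the volume of traffic on a road, and let $u$ be its load, in which each vehicle is counted according to the delay it causes. Then $f\le u\le kf$. If stars denote equilibrium values, it follows that

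$$u^*f\;\le\; f^2+\tfrac14(u^*)^2\;\le\; uf+\tfrac k4\,u^*f^* .$$

Summing over the roads and applying the equilibrium condition proves both parts of the theorem.

For the same class of costs, a weighted form of this inequality gives the exact worst case for every $k$ and every scaling of the demand. The matching example has roads that favor different types. We also reprove the bounds of [1] for nonseparable affine costs whose matrix is nonnegative and is the sum of a matrix from the class above and a positive definite matrix.

Section II reviews earlier proofs and Section III sets up the model. Section IV proves the upper bounds, Section V treats tightness, and Section VI concludes.

## II. PREVIOUS WORKS

Roughgarden and Tardos [4] proved the $4/3$ bound for a single vehicle type and introduced the bicriteria. Correa, Schulz and Stier-Moses [5] obtained both kinds of bound from Smith's variational inequality [6] and a parameter $\beta$, defined by a maximization over flows. Our use of the variational inequality, including the scaling of demand, is theirs. For $k=1$ our proof is the standard one for affine costs.

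The proof in [1] adapts the theorem of [5] and then estimates $\beta$. It divides the roads according to the type they favor and maximizes a nonconcave quadratic in two variables, treating two cases by differentiation. The journal version [2] allows polynomial delays and a second capacity model. It obtains the theorem from three lemmas: the reduction to $\beta$, a bound on $\beta$ by a maximum involving the capacity function, and an estimate of that maximum. A separate aggregation argument in [2] gives the bound $4k/3$ for affine costs. Lazar and Pedarsani [3] extend these methods to any number of vehicle types, with the bound $4/(4-k)$ for $k\le3$ and $4k/3$ for $k>3$. Our proof needs neither $\beta$ nor an auxiliary game, and it treats all roads alike.

The weight used for the sharp bounds is a known device. It appears in Harks's work [9] and in the smoothness framework [8], and Kolarich and Mehr [10] use it for Stackelberg routing in mixed autonomy. The closest precedent is due to Perakis [7]. For affine costs with a positive definite matrix, she completes a weighted square and obtains a price of anarchy of the same two-regime form, with a measure of matrix asymmetry in place of $k$. Her theorem does not cover the present costs, whose matrix has an indefinite symmetric part whenever some road has unequal slopes.

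The contributions here are the direct argument from $f\le u\le kf$ and the resulting exact constants for mixed autonomy, which to our knowledge have not appeared before.

## III. MATHEMATICAL FORMULATION

### A. Affine Congestion Game

The network has $n$ roads and finitely many commodities. Commodity $j$ consists of an origin, a destination, a vehicle type and a demand $d_j\ge0$. For $t>0$, let $\mathcal X_t$ be the set of routings that distribute $td_j$ units over the paths of commodity $j$, for every $j$. A routing induces the flow vector

$$z=\begin{bmatrix}x_1&y_1&\cdots&x_n&y_n\end{bmatrix}^T ,$$

where $x_i$ and $y_i$ are the regular and smart flows on road $i$.

Costs are given by $c(z)=Az+b$, where $A$ and $b$ have nonnegative entries. The vector $c(z)$ has one entry for each road and type, and a vehicle pays the sum of the entries for its type along its path. The social cost is $C(z)=\langle c(z),z\rangle$. A routing $z^*\in\mathcal X_1$ is a *Wardrop equilibrium* if every commodity uses only paths that are cheapest under $c(z^*)$.

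The *price of anarchy* of a class of games is the least $\rho$ such that $C(z^*)\le\rho\,C(z)$ for every game in the class, every equilibrium $z^*$ and every $z\in\mathcal X_1$. The *bicriteria* is the least $t$ such that $C(z^*)\le C(z)$ for every such game and equilibrium and every $z\in\mathcal X_t$.

### B. Separability and Asymmetry

The following is the class of pairwise separable costs of [1, Definition 4], with the smaller slope on each road factored out.

**Definition 1.** Let $k\ge1$. A cost function belongs to $\mathcal C_k$ if on each road $i$ both types experience the delay

$$c_i=b_i+a_iu_i ,\qquad a_i,b_i\ge0,$$

where the *load* $u_i$ is either $k_ix_i+y_i$ or $x_i+k_iy_i$, with $1\le k_i\le k$.

Write $f_i=x_i+y_i$ for the *volume* on road $i$, so that $C(z)=\sum_ic_if_i$. The only property of the load that we use is

$$0\le f_i\le u_i\le kf_i . \tag{1}$$

Starred quantities are evaluated at $z^*$ and unstarred ones at $z$.

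## IV. BOUNDING THE PRICE OF ANARCHY

### A. Preliminaries

If $z^*$ is an equilibrium and $z\in\mathcal X_t$, then

$$t\,C(z^*)\le\langle c(z^*),z\rangle . \tag{2}$$

This is the variational inequality [6]. To verify it, let $\pi_j$ be the cost of a cheapest path for commodity $j$ under $c(z^*)$. The equilibrium uses only such paths, so $C(z^*)=\sum_jd_j\pi_j$. At the same costs, $z$ sends $td_j$ units along paths costing at least $\pi_j$, so $\langle c(z^*),z\rangle\ge\sum_jtd_j\pi_j$.

### B. Pairwise Separable Costs

Parts (a) and (b) below are Theorem 2 of [1].

**Theorem 1.** *Let $z^*$ be an equilibrium of a game with costs in $\mathcal C_k$. For every $t>0$ and $z\in\mathcal X_t$,*

$$\left(t-\tfrac k4\right)C(z^*)\le C(z). \tag{3}$$

*In particular:*

*(a) If $k<4$ and $z$ is a social optimum, then $C(z^*)\le\frac4{4-k}\,C(z)$.*

*(b) If $z$ is a social optimum for $1+\frac k4$ times each demand, then $C(z^*)\le C(z)$.*

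*Proof.* By $(f_i-u_i^*/2)^2\ge0$ and then (1),

$$u_i^*f_i\;\le\; f_i^2+\tfrac14(u_i^*)^2\;\le\; u_if_i+\tfrac k4\,u_i^*f_i^* . \tag{4}$$

Multiply by $a_i$, add $b_if_i$, and use $a_iu_i^*\le c_i^*$ to get $c_i^*f_i\le c_if_i+\frac k4c_i^*f_i^*$. Summing over the roads and applying (2) gives

$$t\,C(z^*)\le C(z)+\tfrac k4\,C(z^*),$$

which is (3). Take $t=1$ for (a) and $t=1+\frac k4$ for (b). ∎

This completes the proof of the main theorem of [1]. The remaining results are refinements and extensions. The first comes from putting a weight in (4). Define

$$\varphi_k(t)=\begin{cases}t^2/k, & 0<t\le k/2,\\ t-k/4, & t\ge k/2.\end{cases}$$

**Theorem 2.** *Let $z^*$ be an equilibrium of a game with costs in $\mathcal C_k$. For every $t>0$ and $z\in\mathcal X_t$, we have $\varphi_k(t)\,C(z^*)\le C(z)$.*

*Proof.* For $\lambda\ge1$, the inequality $(2\lambda f_i-u_i^*)^2\ge0$ and (1) give

$$u_i^*f_i\;\le\;\lambda f_i^2+\tfrac1{4\lambda}(u_i^*)^2\;\le\;\lambda u_if_i+\tfrac k{4\lambda}\,u_i^*f_i^* . \tag{5}$$

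Since $b_if_i\le\lambda b_if_i$, the same summation yields

$$t\,C(z^*)\le\lambda\,C(z)+\tfrac k{4\lambda}\,C(z^*). \tag{6}$$

Take $\lambda=\max\{1,\,k/(2t)\}$. ∎

*Remark 1.* Theorems 1 and 2 hold with the same proofs for any number of vehicle types, as in [3], because only (1) is used.

*Remark 2.* The argument also covers delays $b_i+a_iu_i^{\sigma_i}$ with $1\le\sigma_i\le\sigma$ and loads satisfying (1). This includes both capacity models of [2]. Let $\xi(\sigma)=\max_{s\ge0}(s-s^{\sigma+1})$. The maximum is attained in $[0,1]$, so $\xi$ is nondecreasing. By homogeneity and (1),

$$(u_i^*)^{\sigma_i}f_i\le f_i^{\sigma_i+1}+\xi(\sigma)(u_i^*)^{\sigma_i+1}\le u_i^{\sigma_i}f_i+k\xi(\sigma)(u_i^*)^{\sigma_i}f_i^* .$$

Using this in place of (4) gives (3) with $k\xi(\sigma)$ in place of $k/4$, which recovers Theorems 2 and 3 of [2].

### C. Nonseparable Costs

We now let the traffic on one road affect the delay on another. The next statement contains Theorem 3 of [1].

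**Theorem 3.** *Let $z^*$ be an equilibrium for $c(z)=Az+b$, where $A$ and $b$ have nonnegative entries. Suppose that $A=Q+P$, where $z\mapsto Qz$ belongs to $\mathcal C_k$ and $S=(P+P^T)/2$ is positive definite. Let $\eta$ be the spectral norm of $S^{-1/2}PS^{-1/2}$, and let $K=\max\{k,\eta^2\}$.*

*(a) For every $t>0$ and $z\in\mathcal X_t$, we have $\varphi_K(t)\,C(z^*)\le C(z)$. In particular, if $k<4$, then $C(z^*)\le\left(\frac4{4-k}+\eta^2\right)C(z)$ for every $z\in\mathcal X_1$.*

*(b) For every $z\in\mathcal X_{2+k/4}$, we have $C(z^*)\le C(z)$.*

*Proof.* Let $a_i$ and $u_i$ refer to $Q$, so that $\langle Qz^*,z\rangle=\sum_ia_iu_i^*f_i$.

For (a), we treat $P$ as in [7]. For $\lambda\ge1$,

$$\langle Pz^*,z\rangle\le\eta\,\|S^{1/2}z^*\|\,\|S^{1/2}z\|\le\lambda\langle Pz,z\rangle+\tfrac{\eta^2}{4\lambda}\langle Pz^*,z^*\rangle .$$

Add to this the inequalities (5), each multiplied by $a_i$, and the inequality $\langle b,z\rangle\le\lambda\langle b,z\rangle$. Together with (2), this gives (6) with $K$ in place of $k$, and the first claim follows as before.

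For the second claim, note that $1/\varphi_K(1)\le\max\{2,k,\eta^2\}$. We have $\eta\ge1$, because $S^{-1/2}PS^{-1/2}$ has the identity as its symmetric part. Also $\frac4{4-k}\ge k\ge1$ for $k<4$. Hence $\max\{2,k,\eta^2\}\le\frac4{4-k}+\eta^2$.

For (b), we first show that

$$(u_i^*-u_i)(f_i-f_i^*)\le\tfrac k4\,u_i^*f_i^* . \tag{7}$$

If both factors are positive, the product is at most $(u_i^*-u_i)f_i$, and (4) applies. If both are negative, the product is at most

$$u_i(f_i^*-f_i)\le kf_i(f_i^*-f_i)\le\tfrac k4(f_i^*)^2\le\tfrac k4u_i^*f_i^* .$$

Otherwise the product is nonpositive. This proves (7).

Multiply (7) by $a_i$, sum, and add $\langle P(z^*-z),z-z^*\rangle\le0$. The result is

$$\langle A(z^*-z),z-z^*\rangle\le\tfrac k4\langle Qz^*,z^*\rangle\le\tfrac k4\,C(z^*).$$

Expanding the left side and using $\langle Az,z^*\rangle\ge0$ and $b\ge0$, we obtain

$$\langle c(z^*),z\rangle\le C(z)+\left(1+\tfrac k4\right)C(z^*).$$

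Now apply (2) with $t=2+\frac k4$. ∎

## V. TIGHTNESS OF THE BOUND

### A. Example

One network attains the bound of Theorem 2 for all $t$. It is the two-road network of [1, Example 2] with an added road of constant delay, as in Pigou's example [11].

**Example 1.** Three parallel roads have delays

$$c_1=kx_1+y_1,\qquad c_2=x_2+ky_2,\qquad c_3=k,$$

and the demand is one unit of each type. Let $z^*$ put the regular traffic on road 1 and the smart traffic on road 2. Every road then has delay $k$, so $z^*$ is an equilibrium and $C(z^*)=2k$.

Given $t>0$, set $s=\min\{t,k/2\}$. Send $s$ smart units along road 1, $s$ regular units along road 2, and the remaining $t-s$ units of each type along road 3. This routing $z\in\mathcal X_t$ has cost

$$C(z)=2s^2+2k(t-s)=\varphi_k(t)\,C(z^*).$$

**Proposition 1.** *For games with costs in $\mathcal C_k$, the price of anarchy and the bicriteria are exactly*

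$$\begin{cases}\dfrac4{4-k},&1\le k\le2,\\[4pt] k,&k\ge2,\end{cases}\qquad\text{and}\qquad\begin{cases}1+\dfrac k4,&1\le k\le4,\\[4pt] \sqrt k,&k\ge4,\end{cases}$$

*respectively.*

*Proof.* By Theorem 2 and Example 1, $\varphi_k(t)$ is the largest constant $\gamma$ for which $\gamma\,C(z^*)\le C(z)$ always holds with $z\in\mathcal X_t$. The price of anarchy is therefore $1/\varphi_k(1)$. Since $\varphi_k$ is continuous and strictly increasing, the bicriteria is the solution of $\varphi_k(t)=1$. ∎

### B. Discussion

In [1], the price of anarchy bound was shown to be tight at $k=1$ and $k=2$, and the bicriteria bound at $k=4$. Proposition 1 shows that the first is tight exactly for $1\le k\le2$ and the second exactly for $1\le k\le4$. Beyond these ranges, the two-road example of [1] is already a worst case. At the value $k=2.5$ that [1] takes as realistic, the price of anarchy is $5/2$, compared with the earlier bound of $8/3$.

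Example 1 uses two-sided asymmetry, since road 1 favors smart vehicles and road 2 favors regular ones. If every road favors the same type, our upper bounds still hold, but we do not determine the exact constants. We also make no claim of tightness for Remark 2 or for Theorem 3(b).

## VI. CONCLUSIONS

The price of anarchy and bicriteria bounds of [1] for pairwise separable affine costs follow from the equilibrium condition, one square, and the fact that the load on a road lies between its volume and $k$ times its volume. Weighting the square gives bounds for every $k$, and these are exact when the asymmetry may be two-sided.
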